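\documentclass[10pt, leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\Qf}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Prophet inequalities for reflected BSVIEs]{Sharp prophet inequalities for reflected backward stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


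\begin{abstract}
We compare the solution $Y$ of a reflected backward stochastic Volterra integral equation with Lipschitz driver to the value $V$ of optimally stopping the recursive utility defined by the same driver. Under the assumptions of Agram and Djehiche, $Y(0)=V$ for all terminal conditions and obstacles if and only if the driver at the initial date does not depend on $y$. For nonnegative data and drivers which are nondecreasing in $y$ we find the size of the gap. If the driver is concave in $y$ and free of $z$, then $V\le Y(0)\le(2+\Theta/4)V$, where $\Theta$ measures how much its slope varies with the Volterra parameter. The constant is best possible for every $\Theta$. Without concavity the best constant is $1+e^{cT}$, where $c$ is the Lipschitz constant. If dependence on $z$ is allowed there is no constant, and for linear drivers and rewards in $[0,1]$ we find the exact asymptotics of the worst case, of order $V\sqrt{\log(1/V)}$. We also give smooth deterministic data for which no stopping time attains $V$.
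\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Backward stochastic Volterra integral equations (BSVIEs) model preferences which change with the date at which a payoff is evaluated. They go back to Lin \cite{lin}, and their general theory is due to Yong \cite{Yong}. Wang and Yong \cite{wy} proved comparison theorems for drivers which are nondecreasing in $y$. Wang, Sun and Yong \cite{wsy} interpreted the solution as a recursive utility, extending that of Duffie and Epstein \cite{DE}.

Agram and Djehiche \cite{AD} added a lower obstacle $L$. They constructed a solution $Y\ge L$ of the reflected BSVIE
\[
Y(t)=\xi(t)+\int_t^Tf(t,s,Y(s),Z(t,s))ds+\int_t^TK(t,ds)-\int_t^TZ(t,s)dW(s)
\]
and showed that, with $G(t,\tau):=L(\tau)\one_{\{\tau<T\}}+\xi(t)\one_{\{\tau=T\}}$,
\begin{equation}\label{AD-rep}
Y(t)=\esssup_{\tau\ge t}\E\Big[G(t,\tau)+\int_t^\tau f(t,s,Y(s),Z(t,s))ds\,\Big|\,\F_t\Big].
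\end{equation}
For drivers which do not involve $(y,z)$, they deduced the solution of a time-inconsistent stopping problem, including an optimal stopping time. Agram and Pucci \cite{AP} have since solved reflected BSVIEs numerically, as a model of recursive utility with a floor. Other recent work on time-inconsistent stopping, such as \cite{DYZ,JY}, studies agents who cannot commit to a rule. Here the agent can commit.

For the reflected backward stochastic differential equations (BSDEs) of El Karoui {\it et al.} \cite{elkaroui}, the link with optimal stopping holds for every Lipschitz driver. Let $U^\tau$ be the recursive utility of stopping at $\tau$, that is, the solution of the equation without reflection, run up to $\tau$. Then $Y(0)$ equals
\[
V:=\sup_\tau U^\tau(0),
\]
and the supremum is attained; see El Karoui and Quenez \cite{EQ}. Formula \eqref{AD-rep} does not give this for BSVIEs. The term $Y(s)$ in it is computed as if the agent at date $s$ could use her own best stopping time, whereas the process can be stopped only once. For a driver which is nondecreasing in $y$, this makes $Y(0)$ an upper benchmark for $V$. We call a reverse bound a prophet inequality, by analogy with those of Krengel and Sucheston \cite{KS} and Hill and Kertz \cite{HK}.

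Our aim is to determine how far the stopping result of \cite{AD} extends to recursive drivers. In exact form it does not. Under the assumptions of \cite{AD}, the identity $Y(0)=V$ holds for all $(\xi,L)$ if and only if $f(0,s,y,z)$ does not depend on $y$ (Theorem \ref{rigid}). Moreover, $V$ need not be attained, even for smooth deterministic data (Theorem \ref{none}).

Our main results measure the gap, for nonnegative data and drivers which are nondecreasing and $c$-Lipschitz in $y$.
\begin{itemize}
\item If $f$ is concave in $y$ and free of $z$, then $Y(0)\le(2+\Theta/4)V$. Here $\Theta\le cT$ is the integral over $s$ of a bound on the oscillation in $t$ of the slopes of $f(t,s,\cdot)$. The constant becomes $1+\Theta/4$ if $\xi(t)$ and $f(t,s,0)$ do not depend on $t$. Both constants are best possible for every $\Theta$ (Theorem \ref{main}). Thus the ratio grows at most linearly with the horizon, although the utilities may grow exponentially.
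\item If $f$ is free of $z$ but need not be concave, the best constant is $1+e^{cT}$ (Theorem \ref{convex}).
\item If $f$ may depend on $z$ there is no constant, however small the Lipschitz constants are. For linear drivers which are $k$-Lipschitz in $z$, with $0\le L\le1$ and $\xi=L(T)$, the largest possible $Y(0)$ is asymptotic to $kV\sqrt{(T/2)\log(1/V)}$ as $V\to0$ (Theorem \ref{z}).
\end{itemize}
We know of no earlier estimate of this gap.

The proofs use the duality between linear backward and forward Volterra equations, as in \cite{Yong}. It expresses $Y(0)$ as the total reward of a growing population whose members stop at different times, and $U^\tau(0)$ as the reward when all of them stop at $\tau$. The fraction of the population which has not stopped obeys a covariance identity of the kind found by Price \cite{Price}, and the factor $1/4$ comes from Gr\"uss' inequality \cite{Gruss}. This lets us merge the individual stopping times into one randomized stopping time in the sense of \cite{BC}.

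Section \ref{F} sets up the two problems. The prophet inequalities and their sharpness are proved in Section \ref{PI}. Section \ref{OS} treats the identity $Y(0)=V$ and the existence of optimal stopping times.

\subsection*{Notation and preliminaries}
We work with a one-dimensional Brownian motion $W$ on $[0,T]$ and its augmented filtration $(\F_t)$, and write $\E_t=\E[\,\cdot\,|\F_t]$. The value of the constant $C$ may change between occurrences. We use the following notation.
\begin{itemize}
\item $\cT_t$ is the set of stopping times with values in $[t,T]$.
\item $\cS^2$ consists of the continuous adapted processes with $\E[\sup_u|y(u)|^2]<\infty$.
\item $\hH^2$ consists of the progressive processes with $\E\int_0^T|y(s)|^2ds<\infty$.
\item $\mu(dt):=\delta_0(dt)+dt$ is Lebesgue measure on $[0,T]$ plus a unit mass at $0$.
\end{itemize}
Inequalities between processes are meant to hold a.s.\ at every time. Conditional expectations, stochastic integrals and solutions of (reflected) BSDEs which depend measurably on a parameter are taken in jointly measurable versions; see \cite{SY}.

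We use the comparison theorems for BSDEs and reflected BSDEs, and the following estimate (\cite{elkaroui}; \cite{zhang}, Chapters 4 and 6). Let $(y,z)$ and $(y',z')$ solve two BSDEs, or two reflected BSDEs with the same obstacle. Let the terminal values be $\eta,\eta'$, and let the drivers $g(s,z),g'(s,z)$ be $k$-Lipschitz in $z$. Then, with $C=C(k,T)$,
\begin{equation}\label{bsde-est}
\E|y(t)-y'(t)|^2\le C\,\E\Big[|\eta-\eta'|^2+\Big(\int_t^T|g-g'|(s,z(s))ds\Big)^2\Big].
\end{equation}

\section{Formulation of the problem}\label{F}

\begin{definition}
A process $Y\in\hH^2$ solves the reflected BSVIE with data $(f,\xi,L)$ if $Y(t)=\widetilde Y(t,t)$ for every $t$, where $(\widetilde Y(t,\cdot),Z(t,\cdot),K(t,\cdot))$ solves on $[t,T]$ the reflected BSDE
\begin{gather*}
\widetilde Y(t,u)=\xi(t)+\int_u^Tf(t,s,Y(s),Z(t,s))ds+\int_u^TK(t,ds)-\int_u^TZ(t,s)dW(s),\\
\widetilde Y(t,u)\ge L(u),\qquad\int_t^T(\widetilde Y(t,u)-L(u))K(t,du)=0.
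\end{gather*}
The utility of $\tau\in\cT_0$ is the solution $U^\tau\in\hH^2$ of the BSVIE
\begin{equation}\label{U}
U^\tau(t)=G(t,\tau)+\int_t^T\one_{\{s<\tau\}}f(t,s,U^\tau(s),Z^\tau(t,s))ds-\int_t^TZ^\tau(t,s)dW(s),
\end{equation}
required for every $t\in[0,T]$. The stopping value is $V:=\sup_{\tau\in\cT_0}U^\tau(0)$.
\end{definition}

\begin{remark}
This $Y$ is the solution constructed in \cite{AD}, Section 3. We use only the flatness condition of the accompanying equations, and not the condition (c2) which is stated there on the diagonal.
\end{remark}

\subsection{Assumptions on $(f,\xi,L)$}
The following hold throughout.
\begin{itemize}
\item[(H1)] The maps $\xi$ and $f$ are jointly measurable, $\xi(t)$ is $\F_T$-measurable, $f(t,\cdot,y,z)$ is progressive, and
\[
\sup_t\E\Big[|\xi(t)|^2+\int_t^T|f(t,s,0,0)|^2ds\Big]<\infty.
\]
\item[(H2)] $|f(t,s,y,z)-f(t,s,y',z')|\le c|y-y'|+k|z-z'|$.
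\item[(H3)] $L\in\cS^2$, and $L(T)\le\xi(t)$ for all $t$.
\end{itemize}
We call the data \emph{regular} if they also satisfy the H\"older condition of \cite{AD}:
\begin{itemize}
\item[(R)] For some $\alpha\in(0,1/2]$ and $\beta>1/\alpha$, we have $\int_0^T|f(0,s,0,0)|^2ds\in L^{\beta/2}$ and
\[
|f(t,s,y,z)-f(t',s,y,z)|\le c_1|t-t'|^\alpha,\qquad\E|\xi(t)-\xi(t')|^\beta\le c_2|t-t'|^{\alpha\beta}.
\]
\end{itemize}
Regular data satisfy all the assumptions of \cite{AD}. For the prophet inequalities we need positivity:
\begin{itemize}
\item[(P)] $L\ge0$, $f(t,s,0,0)\ge0$, and $f$ is nondecreasing in $y$.
\end{itemize}
The monotonicity in (P) is the hypothesis of the comparison theorem of \cite{AD}. Note that (P) and (H3) give $\xi\ge0$. The main theorem also assumes concavity:
\begin{itemize}
\item[(C)] The driver $f=f(t,s,y)$ is free of $z$ and concave in $y$ on $[0,\infty)$. For a bounded deterministic function $\theta\ge0$, all $t,t'\le s$ and all $y>0$,
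\[
\Big|\frac{f(t,s,y)-f(t,s,0)}{y}-\frac{f(t',s,y)-f(t',s,0)}{y}\Big|\le\theta(s).
\]
\end{itemize}
We put $\Theta:=\int_0^T\theta(s)ds$. Under (P) the last inequality always holds with $\theta=c$.

\subsection{Stability, comparison and regularization}
For $y\in\hH^2$, $\tau\in\cT_0$ and $\eta\in L^2(\F_\tau)$, let $\cG^y_{t,\tau}[\eta]$ be the value at time $t$ of the BSDE on $[t,T]$ with terminal value $\eta$ and driver $(s,z)\mapsto\one_{\{s<\tau\}}f(t,s,y(s),z)$. Set
\[
\Phi^\tau(y)(t):=\cG^y_{t,\tau}[G(t,\tau)],\qquad\Phi(y)(t):=\esssup_{\tau\in\cT_t}\Phi^\tau(y)(t).
\]
Equation \eqref{U} reads $U^\tau=\Phi^\tau(U^\tau)$. By the result of \cite{EQ} recalled in the introduction, applied for each fixed $t$, the reflected BSVIE reads $Y=\Phi(Y)$. The supremum in $\Phi(Y)(t)$ is attained at
\[
\tau_t^*:=\inf\{u\ge t:\ \widetilde Y(t,u)=L(u)\}\wedge T.
\]

\begin{proposition}\label{basic}
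The processes $Y$ and $U^\tau$ exist and are unique. Moreover:
\begin{itemize}
\item[(a)] If $Y'$ corresponds to data $(f',\xi',L)$, then, with $C=C(c,k,T)$,
\begin{multline*}
\int\E|Y(t)-Y'(t)|^2\mu(dt)\le C\int\E\Big[|\xi(t)-\xi'(t)|^2\\
+\Big(\int_t^T|f-f'|(t,s,Y(s),Z(t,s))ds\Big)^2\Big]\mu(dt).
\end{multline*}
The same estimate holds for two BSVIEs without reflection, such as \eqref{U}.
\item[(b)] Assume (P) and let $y\in\hH^2$. If $y\ge\Phi(y)$ then $y\ge Y$, and if $y\ge\Phi^\tau(y)$ then $y\ge U^\tau$. Furthermore $0\le U^\tau(t)\le Y(t)$ on $\{t\le\tau\}$, so that $V\le Y(0)$.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{bsde-est},
\[
\E|\Phi(y)(t)-\Phi(y')(t)|^2\le C\int_t^T\E|y(s)-y'(s)|^2ds,
\]
and likewise for $\Phi^\tau$. Both maps are therefore contractions of $\hH^2$ for an exponentially weighted norm, and their iterates converge to the fixed points in $L^2$ at every $t$. Part (a) follows from \eqref{bsde-est} and Gronwall's lemma.

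Under (P) both maps preserve order, so iteration gives the first two claims of (b). It also gives $U^\tau\ge0$, because $\Phi^\tau(0)\ge0$. Finally, $\Phi^\tau(Y)(t)\le Y(t)$ on $\{t\le\tau\}$, and $\Phi^\tau(y)$ depends only on the values of $y$ before $\tau$. Hence all iterates of $\Phi^\tau$ started from $Y$ are bounded by $Y$ up to time $\tau$.
\end{proof}

Some of our examples are discontinuous in $t$. The next proposition makes them regular. Write $[x]_n:=\max(-n,\min(x,n))$.

\begin{proposition}\label{reg}
Let $f=a(t,s)y+b(t,s)z$ with deterministic coefficients $0\le a\le c$ and $|b|\le k$. Let $L\ge0$ be bounded, and let $\xi(t)=L(T)+e(t)$ with $e\ge0$ bounded and deterministic. Choose $a_n,b_n,e_n$ with the same bounds, Lipschitz in $t$ uniformly in $s$, which converge to $a,b,e$ in $L^2(\mu(dt)\otimes ds)$. Put
\[
f_n:=a_n(t,s)[y]_n+b_n(t,s)[z]_n,\qquad\xi_n(t):=L(T)+e_n(t).
\]
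Then the data $(f_n,\xi_n,L)$ are regular and satisfy (P), and $Y_n(0)\to Y(0)$, $V_n\to V$.
\end{proposition}

\begin{proof}
Such approximations exist because Lipschitz functions are dense in $L^2$ of a finite Borel measure on $[0,T]^2$. Conditions (R) and (P) are clear. If $M$ bounds $L$ and $\xi$, then Proposition \ref{basic}(b) bounds $Y$ and all the $U^\tau$ by $Me^{c(T-t)}$. The convergence $Y_n(0)\to Y(0)$ follows from Proposition \ref{basic}(a) and dominated convergence.

Let $\|\cdot\|$ be the norm of $L^2([t,T],ds)$. The $L^4$ estimate for BSDEs with bounded data gives $\E\|Z^\tau(t,\cdot)\|^4\le C$, uniformly in $t$ and $\tau$. For $n\ge Me^{cT}$, along $(U^\tau,Z^\tau)$,
\[
\int_t^T|f-f_n|\,ds\le C\|a-a_n\|+\|b-b_n\|\,\|Z^\tau\|+\frac kn\|Z^\tau\|^2.
\]
So Proposition \ref{basic}(a) gives $U_n^\tau(0)\to U^\tau(0)$ uniformly in $\tau$.
\end{proof}

\section{Prophet inequalities for reflected BSVIEs}\label{PI}
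Our main result is the following.

\begin{theorem}\label{main}
Assume (P) and (C).
\begin{itemize}
\item[(i)] We have $V\le Y(0)\le(2+\Theta/4)V$.
\item[(ii)] If $\xi(t)$ and $f(t,s,0)$ do not depend on $t$, then $Y(0)\le(1+\Theta/4)V$.
\item[(iii)] For every $\Theta\ge0$ both constants are best possible, already among regular deterministic data.
\end{itemize}
\end{theorem}

\begin{remark}
The constants do not involve $c$. For $\Theta=0$, part (ii) is the identity $Y(0)=V$ for reflected BSDEs with concave drivers. The proof also gives an explicit one-parameter family of stopping times, one of which earns the stated fraction of $Y(0)$.
\end{remark}

We first study affine drivers, where we allow a term in $z$ for later use. Concave drivers are then reduced to affine ones.

\subsection{Driver affine in $Y$ and $Z$}
In this subsection $L\ge0$ and
\[
f(t,s,y,z)=h(t,s)+a(t,s)y+b(t,s)z,\qquad h\ge0,\quad0\le a\le c,\quad|b|\le k,
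\]
with random coefficients. Put
\[
\Ec(t,u):=\exp\Big(\int_t^ub(t,s)dW(s)-\frac12\int_t^ub(t,s)^2ds\Big).
\]
On $\{t\le\tau\}$, the formula for linear BSDEs gives
\begin{equation}\label{linear}
\Phi^\tau(y)(t)=\E_t\Big[\Gamma(t,\tau)+\int_t^\tau\Ec(t,s)a(t,s)y(s)ds\Big],
\end{equation}
where $\Gamma(t,\tau):=\Ec(t,\tau)G(t,\tau)+\int_t^\tau\Ec(t,s)h(t,s)ds$.

A \emph{plan} is a jointly measurable family $\rho=(\rho_t)_{0\le t\le T}$ with $\rho_t\in\cT_t$. An example is $\tau^*=(\tau^*_t)$. To a plan we attach the random measure $m^\rho(dt):=w^\rho(t)\mu(dt)$, where
\begin{equation}\label{w}
w^\rho(0)=1,\qquad w^\rho(s)=\int_{[0,s)}\one_{\{s<\rho_t\}}a(t,s)\Ec(t,s)\,m^\rho(dt),\quad s>0.
\end{equation}
Since $\E_t[\sup_u\Ec(t,u)^q]\le C_q$ for every $q\ge1$, the Neumann series of \eqref{w} converges in $L^q$, uniformly in $s$. Its sum $w^\rho$ is nonnegative and adapted. We write $w$ and $m$ for the plan $\rho\equiv T$. Comparing the series term by term gives $w^\rho\le w$.

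One may think of $m^\rho$ as a population. An individual born at time $t$ has weight $\Ec(t,s)$ at time $s$, gives birth at rate $a(t,s)$, and stops at time $\rho_t$.

\begin{proposition}\label{dual}
For every plan $\rho$ and every $\tau\in\cT_0$,
\begin{equation}\label{dual-eq}
Y(0)\ge\E\int_{[0,T]}\Gamma(t,\rho_t)\,m^\rho(dt),\qquad U^\tau(0)=\E\int_{[0,\tau]}\Gamma(t,\tau)\,m(dt).
\end{equation}
The inequality is an equality for $\rho=\tau^*$.
\end{proposition}

\begin{proof}
We have $Y(t)\ge\Phi^{\rho_t}(Y)(t)$, with equality for $\rho=\tau^*$. Insert \eqref{linear}, multiply by the $\F_t$-measurable variable $w^\rho(t)$, and integrate with respect to $\mu\otimes\Pf$. By Fubini's theorem and \eqref{w},
\[
Y(0)+\E\int_0^Tw^\rho(s)Y(s)ds\ge\E\int_{[0,T]}\Gamma(t,\rho_t)\,m^\rho(dt)+\E\int_0^Tw^\rho(s)Y(s)ds.
\]
The common term is finite and cancels. For the second formula, multiply $U^\tau(t)=\Phi^\tau(U^\tau)(t)$ by $\one_{\{t\le\tau\}}w(t)$, and cancel $\E\int_0^\tau w(s)U^\tau(s)ds$ in the same way.
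\end{proof}

Fix a plan $\rho$ and define
\begin{gather*}
R(u):=\int_{[0,u]}\Ec(t,u)\,m(dt),\qquad X(u):=\int_{[0,u]}\one_{\{u<\rho_t\}}\Ec(t,u)\,m^\rho(dt),\\
D(u):=\int_{[0,u]}\one_{\{\rho_t\le u\}}\Ec(t,\rho_t)\,m^\rho(dt),\qquad p:=\frac XR,\qquad A(u):=\int_{[0,u]}\frac{dD}{R},
\end{gather*}
with $D(0-)=0$. Thus $R$ is the size of the population when nobody stops. Under the plan, $X$ is the mass which is still active and $D$ is the mass which has stopped. By dominated convergence, $R$ and $X+D$ are continuous, and $R(u)\ge\Ec(0,u)>0$. The process $A$ is adapted, nondecreasing and right-continuous, so
\begin{equation}\label{sigma}
\sigma_r:=\inf\{u\ge0:\ A(u)\ge r\}\wedge T,\qquad r>0,
\end{equation}
are stopping times.

To bound $A$, introduce on $[0,s]$ the probability measure and the function
\[
\pi_s(dt):=\frac{\Ec(t,s)\,m(dt)}{R(s)},\qquad\phi(t,s):=\one_{\{s<\rho_t\}}\frac{w^\rho(t)}{w(t)}\in[0,1],
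\]
with $0/0=0$. For functions $g,g'$ of $(t,s)$, write $\pi_s(g):=\int g(t,s)\pi_s(dt)$ and $\Cov_s(g,g'):=\pi_s(gg')-\pi_s(g)\pi_s(g')$. Note that $p(s)=\pi_s(\phi)$.

\begin{proposition}\label{price}
For every plan, a.s.\ for all $u\in[0,T]$,
\begin{equation}\label{price-eq}
p(u)+A(u)=1+\int_0^u\Cov_s(\phi,a)ds+\int_0^u\Cov_s(\phi,b)\big(dW(s)-\pi_s(b)ds\big).
\end{equation}
Moreover $|\Cov_s(\phi,a)|\le\frac14\sup_{t,t'\le s}|a(t,s)-a(t',s)|$ and $|\Cov_s(\phi,b)|\le k/2$.
\end{proposition}

\begin{proof}
We have $X(u)+D(u)=\int_{[0,u]}\Ec(t,u\wedge\rho_t)\,m^\rho(dt)$ and
\[
\Ec(t,u\wedge\rho_t)=1+\int_t^u\one_{\{s<\rho_t\}}b(t,s)\Ec(t,s)dW(s).
\]
The stochastic Fubini theorem and \eqref{w}, for the plan $\rho$ and for the constant plan $T$, give
\begin{equation}\label{XR}
dX=R\big(\pi_s(\phi a)ds+\pi_s(\phi b)dW\big)-dD,\qquad dR=R\big(\pi_s(a)ds+\pi_s(b)dW\big),
\end{equation}
with $X(0)+D(0)=R(0)=1$. It\^o's formula for $X/R$ yields \eqref{price-eq}. The bounds are Gr\"uss' inequality: a variable with values in an interval of length $l$ has variance at most $l^2/4$, and one applies the Cauchy--Schwarz inequality.
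\end{proof}

\subsection{The concave case. Proof of Theorem \ref{main}}

\begin{proof}
$\bullet$ {\bf Reduction to an affine driver.}
We already know that $V\le Y(0)$. Put
\[
h(t,s):=f(t,s,0),\qquad a(t,s):=\frac{f(t,s,Y(s))-f(t,s,0)}{Y(s)}\one_{\{Y(s)>0\}}.
\]
Then $0\le a\le c$ and $|a(t,s)-a(t',s)|\le\theta(s)$. The driver $\hat f:=h+ay$ agrees with $f$ at $y=Y(s)$, so $Y$ also solves the reflected BSVIE with data $(\hat f,\xi,L)$. By concavity, $f\ge\hat f$ for $0\le y\le Y(s)$, and $U^\tau(s)$ lies in this interval for $s<\tau$. Proposition \ref{basic}(b), applied to $\hat f$, shows that $U^\tau$ dominates the utility of $\tau$ for $\hat f$. It is therefore enough to prove (i) and (ii) for $\hat f$.

\medskip
$\bullet$ {\bf The inequalities.}
Now $b=0$ and $\Ec=1$. Take $\rho=\tau^*$. Proposition \ref{price} gives the pathwise bound
\begin{equation}\label{mass}
p(u)+A(u)\le1+\Theta/4,\qquad0\le u\le T.
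\end{equation}
Let $\phi_-(t):=\one_{\{\rho_t=T\}}w^\rho(t)/w(t)$, so that $\pi_T(\phi_-)=p(T-)$. By Proposition \ref{dual},
\begin{align}
Y(0)&=\E\Big[\int_{[0,T)}L\,dD+\int_0^TR(s)\pi_s(\phi h)ds+R(T)\pi_T(\phi_-\xi)\Big],\label{Y0}\\
U^\tau(0)&=\E\Big[R(\tau)L(\tau)\one_{\{\tau<T\}}+\int_0^\tau R(s)\pi_s(h)ds+R(T)\pi_T(\xi)\one_{\{\tau=T\}}\Big].\label{U0}
\end{align}
Let $\kappa\ge1+\Theta/4$, so that $A(T)\le\kappa$. For $u<T$ we have $\sigma_r\le u$ if and only if $r\le A(u)$. Hence $r\mapsto\sigma_r$ maps Lebesgue measure on $(0,\kappa]$ to the measure $dA$ on $[0,T)$ plus the mass $\kappa-A(T-)$ at $T$. Since $R\,dA=dD$, integrating \eqref{U0} gives
\begin{multline}\label{average}
\int_0^\kappa U^{\sigma_r}(0)dr=\E\Big[\int_{[0,T)}L\,dD+\int_0^T(\kappa-A(s))R(s)\pi_s(h)ds\\
+(\kappa-A(T-))R(T)\pi_T(\xi)\Big].
\end{multline}

We compare \eqref{average} with \eqref{Y0}, recalling that $h,\xi\ge0$. In case (i) take $\kappa=2+\Theta/4$. Then $\kappa-A\ge1$ by \eqref{mass}, while $\phi,\phi_-\le1$. In case (ii) take $\kappa=1+\Theta/4$. Then $\kappa-A\ge p$, while $\pi_s(\phi h)=p(s)\pi_s(h)$ and $\pi_T(\phi_-\xi)=p(T-)\pi_T(\xi)$. In both cases
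\[
Y(0)\le\int_0^\kappa U^{\sigma_r}(0)dr\le\kappa V.
\]

\medskip
$\bullet$ {\bf Sharpness.}
After rescaling time we may take $T=2$. We build a population of which exactly one half is active during $[1,2)$. Let
\[
R(u):=\begin{cases}2^u,&0\le u\le1,\\2e^{\Theta(u-1)/2},&1\le u\le2,\end{cases}\qquad\rho_t:=\inf\{u:\ R(u)\ge2R(t)\}\wedge2.
\]
Note that $\rho_t\ge\rho_0=1$. Take $f=a(t,s)y$ with
\[
a(t,s):=\log2\quad\text{for }s<1,\qquad a(t,s):=\Theta\one_{\{s<\rho_t\}}\quad\text{for }s\ge1.
\]
Then (C) holds with $\theta=\Theta\one_{[1,2]}$.

For $1\le s<2$, the set $\{t:\rho_t\le s\}=\{t:R(t)\le R(s)/2\}$ has mass $R(s)/2$ under the measure $\delta_0+dR$. As $R'=R\log2$ on $(0,1)$ and $R'=\Theta R/2$ on $(1,2)$, this measure solves \eqref{w} both for $\rho$ and for the constant plan. So $m=m^\rho=\delta_0+dR$, and $R$ has its earlier meaning. Moreover $D=0$ on $[0,1)$, $D=R/2$ on $[1,2)$ and $D(2)=R(2)$. Therefore
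\begin{equation}\label{A2}
\int_{[0,2]}\frac{m(dt)}{R(\rho_t)}=A(2)=\frac12+\frac\Theta4+\frac12.
\end{equation}

For (ii) take $L=1/R$ and $\xi=L(2)$. By \eqref{U0}, $U^\tau(0)=1$ for every $\tau$. By \eqref{dual-eq} and \eqref{A2}, $Y(0)\ge1+\Theta/4$.

For (i) fix $\varepsilon\in(0,1)$. Let $\ell:[0,2]\to[0,1]$ be continuous, with $\ell=1$ on $[0,2-\varepsilon]$ and $\ell(2)=0$. Put $B:=(0,\varepsilon]$ and take
\[
L=\ell/R,\qquad\xi=\one_B/m(B).
\]
By \eqref{U0}, $U^\tau(0)=\E[\ell(\tau)\one_{\{\tau<2\}}+\one_{\{\tau=2\}}]$, so $V=1$. Let $\rho'_t:=\rho_t\wedge(2-\varepsilon)$ for $t\in[0,2-\varepsilon)\setminus B$, and $\rho'_t:=2$ otherwise. Since $a(t,s)=0$ for $s\ge\rho_t$, we have $m^{\rho'}=m$ on $[0,2-\varepsilon)$. As $R$ is nondecreasing, \eqref{dual-eq} gives
\[
Y(0)\ge1+\int_{[0,2-\varepsilon)\setminus B}\frac{m(dt)}{R(\rho_t)}.
\]
By \eqref{A2}, the right-hand side tends to $2+\Theta/4$ as $\varepsilon\to0$.

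It remains to apply Proposition \ref{reg}. We take $b_n=0$, $a_n=\log2$ for $s<1$, and $0\le a_n\le\Theta$ for $s\ge1$. In case (ii) we take $e_n=0$. The resulting data are regular and deterministic, and they satisfy (C) with the same $\theta$.
\end{proof}

\subsection{Driver not concave in $Y$}
Without concavity the ratio can be exponentially large, even for a driver which does not depend on $(t,s)$.

\begin{theorem}\label{convex}
Assume (P), and let $f$ be free of $z$. Then
\[
Y(0)\le(1+e^{cT})V.
\]
For all $c,T>0$ the constant is best possible, already for $f=c(y-1)^+$ and regular deterministic data.
\end{theorem}

\begin{proof}
Let $S$ be the Snell envelope of $L$. Since $f\ge0$ for $y\ge0$, we have $U^\tau(0)\ge\E[L(\tau)]$, and so $S(0)\le V$. Put $y(t):=U^T(t)+e^{c(T-t)}S(t)$. Using $G(t,\tau)\le\xi(t)+L(\tau)$, then (H2), then the supermartingale property of $S$, we get
\begin{align*}
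\Phi(y)(t)&\le S(t)+\E_t\Big[\xi(t)+\int_t^Tf(t,s,y(s))ds\Big]\\
&\le S(t)+U^T(t)+\E_t\int_t^Tce^{c(T-s)}S(s)ds\le y(t).
\end{align*}
By Proposition \ref{basic}(b), $Y(0)\le y(0)\le(1+e^{cT})V$.

Now let $f=c(y-1)^+$ and let $\varepsilon>0$ be small. Take a continuous $L:[0,T]\to[0,1]$ with $L=1$ on $[0,T-\varepsilon]$ and $L(T)=0$. Take a smooth deterministic $\xi\ge0$, supported in $[T-2\varepsilon,T-\varepsilon]$, with $c\int_0^T\xi=1$. Given $\tau$, put $P(t):=\Pf(\tau=T|\F_t)$ and $y(t):=1+\xi(t)P(t)$. Since $P$ is a martingale,
\[
\Phi^\tau(y)(t)\le1-P(t)+\xi(t)P(t)+cP(t)\int_t^T\xi(s)ds\le y(t).
\]
Hence $U^\tau(0)\le y(0)=1$, with equality for $\tau=0$. So $V=1$.

On the other hand, $Y$ is deterministic and $Y\ge\xi$. For $t\le T-2\varepsilon$, the choice $\tau=T-\varepsilon$ in $\Phi(Y)(t)$ gives
\[
Y(t)-1\ge1-c\varepsilon+c\int_t^{T-2\varepsilon}(Y(s)-1)ds.
\]
Iterating, $Y(0)\ge1+(1-c\varepsilon)e^{c(T-2\varepsilon)}$. Let $\varepsilon\to0$.
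\end{proof}

\subsection{Driver depending on $Z$}
A term $b(t,s)z$ lets the agent's belief about the drift of $W$ change with $t$. Fix $c,k,T>0$. For $v\in(0,1)$, let $\Lambda(v)$ be the supremum of $Y(0)$ over all data, not necessarily regular, such that
\[
f=a(t,s)y+b(t,s)z,\quad0\le a\le c,\quad|b|\le k,\quad0\le L\le1,\quad\xi(t)=L(T),\quad V\le v.
\]
If we had $k=0$, Theorem \ref{main} would give $\Lambda(v)\le(1+cT/4)v$. If we had $c=0$, then $Y(0)=V$. With both terms present the behaviour is different.

\begin{theorem}\label{z}
For all $c,k,T>0$,
\[
\lim_{v\to0}\frac{\Lambda(v)}{v\sqrt{\log(1/v)}}=k\sqrt{\frac T2}.
\]
Moreover, $Y(0)/V$ is unbounded over the regular data which satisfy (P) and have Lipschitz constants $c,k$.
\end{theorem}

For comparison, a prophet who foresees a whole sequence of rewards in $[0,1]$ can earn up to $v+v\log(1/v)$; see \cite{HK}.

\begin{proof}
For these data, Proposition \ref{dual} reads
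\begin{equation}\label{z-dual}
U^\tau(0)=\E[R(\tau)L(\tau)],\qquad Y(0)\ge\E\int_{[0,T]}L\,dD,
\end{equation}
with equality for the plan $\tau^*$.

\medskip
$\bullet$ {\bf Upper bound.}
For this plan, the time change \eqref{sigma} gives
\[
Y(0)=\int_0^\infty\E\big[R(\sigma_r)L(\sigma_r)\one_{\{r\le A(T)\}}\big]dr.
\]
The integrand is at most $v$. By Proposition \ref{price}, $A(T)\le r_0+N(T)$, where $r_0:=1+cT/4+k^2T/2$ and $N$ is a continuous martingale with $N(0)=0$ and $\langle N\rangle(T)\le k^2T/4$. Hence
\[
\Pf(A(T)\ge r_0+x)\le e^{-2x^2/(k^2T)},\qquad x\ge0.
\]
By \eqref{XR}, every moment of $\sup_uR(u)$ is bounded in terms of $c,k,T$. Fix $q>1$. By H\"older's inequality, the integrand at $r=r_0+x$ is also at most $C_qe^{-2x^2/(qk^2T)}$. We use the first bound up to $x_0:=k\sqrt{(qT/2)\log(1/v)}$, where this exponential equals $v$, and the second bound beyond $x_0$. This gives $Y(0)\le v(x_0+C'_q)$. Let $v\to0$ and then $q\to1$.

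\medskip
$\bullet$ {\bf Lower bound.}
Fix $\varepsilon\in(0,T)$. Put
\[
\lambda:=\sqrt{(2/T)\log(1/v)},\qquad\gamma:=k(\lambda-k),
\]
with $v$ so small that $\gamma>0$. Define a plan by $\rho_0:=\varepsilon$, $\rho_t:=T$ for $t>\varepsilon$, and
\[
\rho_t:=\min\{T,\ \varepsilon+\gamma^{-1}\log(\varepsilon/t)\},\qquad0<t\le\varepsilon.
\]
Take
\[
a(t,s):=c\one_{\{t=0,\,s<\varepsilon\}},\qquad b(t,s):=k\one_{\{\varepsilon\le s<\rho_t\}}-k\one_{\{s\ge\rho_t\}}.
\]
Then $m=m^\rho=\delta_0+c\one_{(0,\varepsilon)}dt$. For $\varepsilon\le u<T$ the active individuals are those with $0<t<\varepsilon e^{-\gamma(u-\varepsilon)}$, so
\[
X(u)=c\varepsilon\exp\big(k(W(u)-W(\varepsilon))-(\gamma+k^2/2)(u-\varepsilon)\big).
\]
Comparing with \eqref{XR}, we find on $(\varepsilon,T)$
\[
dD=\gamma X\,du,\qquad d(R-X)=\gamma X\,du-k(R-X)dW.
\]

Let $M(u):=1$ for $u\le\varepsilon$, and $M(u):=\exp(\lambda(W(u)-W(\varepsilon))-\lambda^2(u-\varepsilon)/2)$ for $u\ge\varepsilon$. Choose the obstacle
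\[
L:=\min\{1,\ vM/R\}.
\]
Since $M$ is a martingale, \eqref{z-dual} gives $V\le v$. With $d\Qf:=M(T)d\Pf$, it also gives
\begin{equation}\label{z-low}
Y(0)\ge\gamma\int_\varepsilon^T\E[X(u)L(u)]du\ge v\gamma\int_\varepsilon^T\Big(\E^{\Qf}[p(u)]-\Qf\big(X(u)<vM(u)\big)\Big)du.
\end{equation}
Here we used $XL=vM\min\{p,X/(vM)\}$ and $p\le1$.

Under $\Qf$, the process $\widehat W(u):=W(u)-W(\varepsilon)-\lambda(u-\varepsilon)$, $u\ge\varepsilon$, is a Brownian motion. The ratio $H:=(R-X)/X$ starts from $H(\varepsilon)=1/(c\varepsilon)$, and by It\^o's formula
\[
dH=\gamma\,du+H\big((\gamma+2k^2)du-2k\,dW\big)=\gamma(1-H)du-2kH\,d\widehat W.
\]
Fix $u\in(\varepsilon,T)$ and let $v\to0$. Then $\E^{\Qf}[H(u)]=1+(H(\varepsilon)-1)e^{-\gamma(u-\varepsilon)}\to1$. Since $p=1/(1+H)$, Jensen's inequality gives $\liminf\E^{\Qf}[p(u)]\ge1/2$. Furthermore, as $v=e^{-\lambda^2T/2}$,
\begin{align*}
\log\frac{X(u)}{vM(u)}&=\log(c\varepsilon)+\frac{\lambda^2}2(T-u+\varepsilon)+\frac{k^2}2(u-\varepsilon)-(\lambda-k)\widehat W(u)\\
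&\ge\log(c\varepsilon)+\frac{\lambda^2\varepsilon}2-(\lambda-k)\widehat W(u),
\end{align*}
so $\Qf(X(u)<vM(u))\to0$. The integrand in \eqref{z-low} is bounded, and Fatou's lemma yields $\liminf\Lambda(v)/(v\gamma)\ge(T-\varepsilon)/2$. Since $\gamma\sim k\sqrt{(2/T)\log(1/v)}$ and $\varepsilon$ is arbitrary, the lower bound follows.

The coefficients $a,b$ in this example are deterministic. The last claim of the theorem therefore follows from Proposition \ref{reg}.
\end{proof}

\section{Application to time-inconsistent optimal stopping problems}\label{OS}
For drivers free of $(y,z)$, Section 4 of \cite{AD} shows that $Y(0)$ is the stopping value and that $\tau_0^*$ attains it. We now examine both statements for recursive drivers.

\subsection{Drivers for which $Y(0)$ is the value}
No sign or monotonicity is assumed in this subsection.

\begin{theorem}\label{rigid}
Let $f$ satisfy the conditions on the driver in (H1), (H2) and (R). The following are equivalent.
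\begin{itemize}
\item[(i)] $Y(0)=V$ for all $(\xi,L)$ such that $(f,\xi,L)$ is regular.
\item[(ii)] For almost every $(s,\omega)$, the function $f(0,s,y,z)$ does not depend on $y$.
\end{itemize}
\end{theorem}

In particular the identity fails, for some $(\xi,L)$, for the discounting driver $f=-cy$ with $c>0$.

\begin{proof}
Under (ii), $\cG^y_{0,\tau}$ does not depend on $y$. Hence $U^\tau(0)=\Phi^\tau(Y)(0)$, which gives (i).

Assume (i). Put $\Psi(y,\eta):=\cG^y_{0,T}[\eta]$. By \eqref{bsde-est}, $\Psi$ is continuous on $\hH^2\times L^2(\F_T)$.

\medskip
$\bullet$ {\bf Step 1.} \emph{If $(f,\xi,L)$ is regular, $\xi(0)\in L^\beta$ and $L(T)\le0$, then $\Psi(Y,\eta)=\Psi(U^T,\eta)$ for all $\eta$.}

We may take $\eta$ bounded. Let $N\ge\|\eta\|_\infty$ and $\chi_n(t):=(1-nt)^+$. The terminal conditions $\chi_n(t)(\eta+N)+(1-\chi_n(t))\xi(t)$ give regular data. They converge in $L^2(\mu\otimes\Pf)$ to the terminal condition which equals $\eta+N$ at $t=0$ and $\xi(t)$ for $t>0$. By Proposition \ref{basic}(a), the identity in (i) passes to this limit.

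Changing $\xi$ at $t=0$ does not change $Y(s)$ or $U^\tau(s)$ for $s>0$. Also $\cG^y_{0,\tau}$ commutes with adding constants. With $\eta_\tau:=L(\tau)\one_{\{\tau<T\}}+\eta\one_{\{\tau=T\}}$, we obtain
\begin{equation}\label{N}
\sup_\tau\cG^Y_{0,\tau}[\eta_\tau-N\one_{\{\tau<T\}}]=\sup_\tau\cG^{U^\tau}_{0,\tau}[\eta_\tau-N\one_{\{\tau<T\}}].
\end{equation}

Let $y^\tau$ stand for $Y$ on the left and for $U^\tau$ on the right, and put $J(\tau):=\cG^{y^\tau}_{0,\tau}[\eta_\tau]$. The data of \eqref{U} for $\tau$ and for $T$ differ only on $\{\tau<T\}$. By Proposition \ref{basic}(a), the family $U^\tau$ is bounded in $\hH^2$ and tends to $U^T$ as $\Pf(\tau<T)\to0$. By \eqref{bsde-est}, $J$ is then bounded, and $J(\tau)\to J(T)$ as $\Pf(\tau<T)\to0$.

Linearizing the driver in $z$ gives a measure $\Qf$, with Girsanov kernel bounded by $k$, such that
\[
\cG^{y^\tau}_{0,\tau}[\eta_\tau-N\one_{\{\tau<T\}}]=J(\tau)-N\Qf(\tau<T)\le J(\tau)-Ne^{-k^2T}\Pf(\tau<T)^2.
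\]
The inequality follows from the Cauchy--Schwarz inequality and $\E[d\Pf/d\Qf]\le e^{k^2T}$. So each side of \eqref{N} tends to the corresponding $J(T)$ as $N\to\infty$. This proves the claim.

\medskip
$\bullet$ {\bf Step 2.} \emph{$\Psi(y,\eta)$ does not depend on $y$.}

By density it suffices to compare two bounded adapted processes $y_1,y_2$ with uniformly Lipschitz paths. Put
\[
\xi_i(t):=y_i(t)-\int_t^Tf(t,s,y_i(s),0)ds,\qquad i=1,2.
\]
For the terminal condition $\xi_i$ we have $U^T=y_i$ and $Z^T=0$, whatever the obstacle. Let $\zeta:=C\big(1+(\int_0^T|f(0,s,0,0)|^2ds)^{1/2}\big)$, which is in $L^\beta$. For $C$ large, (R) and (H2) give $|\xi_i(t)|\le\zeta$ and $|\xi_i(t)-\xi_i(t')|\le\zeta|t-t'|^\alpha$.

Let $\bar Y\ge0$ solve the BSDE with terminal value $\zeta$ and driver
\[
|f(0,s,0,0)|+c_1T^\alpha+c|y|+k|z|.
\]
Take $L_n:=\ell_n\bar Y$, where $\ell_n:[0,T]\to[-1,1]$ is continuous, $\ell_n=1$ on $[0,T-1/n]$ and $\ell_n(T)=-1$. Step 1 applies to $(f,\xi_i,L_n)$. For these data, the comparison theorem shows that $|y|\le\bar Y$ implies $L_n\le\Phi(y)\le\bar Y$. So the solution $Y_{i,n}$ lies between $L_n$ and $\bar Y$, and it tends to $\bar Y$ in $\hH^2$. Therefore
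\[
\Psi(y_i,\eta)=\lim_n\Psi(Y_{i,n},\eta)=\Psi(\bar Y,\eta),\qquad i=1,2.
\]

\medskip
$\bullet$ {\bf Step 3.}
Fix $y,y',z\in\R$. Let $y_1(s)$ and $y_2(s)$ be progressive choices of a minimizer and a maximizer of $f(0,s,\cdot,z)$ on $\{y,y'\}$. Take $\eta:=zW(T)-\int_0^Tf(0,s,y_1(s),z)ds$. The BSDE which defines $\Psi(y_1,\eta)$ has the constant martingale integrand $z$. Linearizing again, we find a measure $\Qf$ equivalent to $\Pf$ such that
\[
0=\Psi(y_2,\eta)-\Psi(y_1,\eta)=\E^{\Qf}\int_0^T|f(0,s,y,z)-f(0,s,y',z)|ds.
\]
Taking $y,y',z$ rational and using (H2), we get (ii).
\end{proof}

\subsection{Non-existence of an optimal stopping time}
For affine drivers, formula \eqref{U0} turns the search for $V$ into a classical stopping problem. For concave drivers there may be no optimal stopping time at all.

\begin{theorem}\label{none}
There are regular, deterministic, $C^\infty$ data which satisfy (P) and (C) and for which $U^\tau(0)<V$ for every $\tau\in\cT_0$.
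\end{theorem}

\begin{proof}
Let $T=3$, $L(u)=3-u$ and $\xi=0$. Choose smooth functions on $[0,3]$ as follows:
\begin{itemize}
\item $S$ is positive and nonincreasing, $S=1$ on $[0,2]$, and $S(3)<1$;
\item $g>0$ on $[0,2)$ and $g=0$ on $[2,3]$;
\item $\psi=0$ on $[0,1]$ and $0<\psi\le1/12$ on $(1,3]$;
\item $0\le\chi\le1$, $\chi(0)=1$, and $\chi=0$ on $[1,3]$.
\end{itemize}
Put $x^*(s):=S(s)^{-1}\int_s^3S(u)du$. Then $x^*>0$ on $[0,3)$, and $x^*(s)<3-s$ for $s\le2$. With $j(x):=\sqrt{1+x^2}-1$, define
\[
F(s,x):=g(s)-\int_0^s\psi(u)du+\psi(s)\big(x-j(x-x^*(s))\big).
\]
This function is nondecreasing, concave and Lipschitz in $x$, and it is bounded above. For $-3\le x\le0$ we have $F(s,x)\ge-(3+3+6)/12=-1$. Let $\iota$ be smooth and nondecreasing, with $\iota(y)=y$ for $y\ge0$ and $\iota$ constant on $(-\infty,-1]$. Set
\[
f(t,s,y):=2-\chi(t)+\chi(t)F(s,\iota(y)-L(s)).
\]
The derivatives of $f$ in $t$ and $y$ are bounded, so the data are regular. Conditions (P) and (C) hold.

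Given $\tau$, let $x^\tau(s):=\E_s[\tau]-s$. For $t\ge1$ we have $f(t,\cdot,\cdot)=2$, and so $U^\tau(t)=L(t)+x^\tau(t)$ on $\{t<\tau\}$. For $s\le1$, $F(s,x)$ does not depend on $x$. Hence $U^\tau(0)=3+\E\int_0^\tau F(s,x^\tau(s))ds$. Since
\[
\E\int_0^\tau\psi(s)x^\tau(s)ds=\E\int_0^\tau\psi(s)(\tau-s)ds=\E\int_0^\tau\int_0^s\psi(u)\,du\,ds,
\]
this simplifies to
\begin{equation}\label{loss}
U^\tau(0)=3+\E\int_0^\tau g(s)ds-\E\int_0^\tau\psi(s)\,j\big(x^\tau(s)-x^*(s)\big)ds.
\end{equation}

\medskip
$\bullet$ {\bf The value is $3+\int_0^2g$.}
By \eqref{loss} this is an upper bound. Let $s_i:=2+i/n$. For $1\le i<n$, choose an event $B_i$ of probability $1-S(s_i)/S(s_{i-1})$ which is determined by $W(s_i)-W(s_i-n^{-2})$. Let $\tau_n$ be the first $s_i$ for which $B_i$ occurs, and $\tau_n:=3$ if there is none. Then $\tau_n\ge2$. The function $S_n(s):=\Pf(\tau_n>s)$ equals $S(s_i)$ on $[s_i,s_{i+1})$, so it tends to $S$ uniformly on $[0,3)$.

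If $s$ lies outside the intervals $(s_i-n^{-2},s_i)$, the events $B_i$ with $s_i>s$ are independent of $\F_s$. For such $s$,
\[
x^{\tau_n}(s)=S_n(s)^{-1}\int_s^3S_n(u)du\qquad\text{on }\{s<\tau_n\}.
\]
The right-hand side tends to $x^*(s)$ uniformly. The excluded intervals have total length at most $1/n$, and $|x^{\tau_n}|\le3$. So the last term of \eqref{loss} tends to $0$.

\medskip
$\bullet$ {\bf The value is not attained.}
Suppose $\tau$ is optimal. By \eqref{loss}, a.s.\ we have $\tau\ge2$ and $x^\tau(s)=x^*(s)$ for almost all $s\in(1,\tau)$. The martingale $\E_s[\tau]$ is continuous and equals $\tau$ at time $\tau$. Letting $s\uparrow\tau$, we get $x^*(\tau)=0$, that is, $\tau=3$. But then $x^\tau(s)=3-s>x^*(s)$ on $(1,2)$, a contradiction.
\end{proof}

\begin{remark}
In this example the agent would like to stop without advance warning, at a time with survival function $S$. No Brownian stopping time does this. The effect is a preference for late resolution of uncertainty in the sense of Kreps and Porteus \cite{KP}. That randomization can help when the criterion is nonlinear in the law of the stopped process is known; see \cite{HHZ}.
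\end{remark}

\begin{remark}
The rule $\tau_0^*$ of \cite{AD} cannot replace the times $\sigma_r$ in the proof of Theorem \ref{main}, because it may earn nothing. Take $f=cy$ with $c>0$, $L=0$, and a smooth deterministic $\xi\ge0$, not identically zero, supported in $(0,T/2)$. Then $Y=U^T$, so $V=Y(0)>0$. But $Y=0$ on $[T/2,T]$, so $\tau_0^*\le T/2$ and $U^{\tau_0^*}(0)=0$.
\end{remark}

\end{document}
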